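# The circle packing problem: the complexity of spatial branch-and-bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nodes spatial branch-and-bound needs to bound the optimal packing of $n$ congruent circles in a square. We allow branching on arbitrary hyperplanes, and we give each node every polynomial inequality of bounded degree that is valid on its domain. We prove that reaching any constant factor of the optimal value requires $2^{n/\mathrm{polylog}\,n}$ nodes. With the usual order constraints it requires $2^{\sqrt n/\mathrm{polylog}\,n}$ nodes. Both exponents are optimal up to logarithmic factors, and are attained by variable branching with interval bounds. In contrast, a two-level ordering of the circles admits trees of linear size for every fixed relative tolerance.

## 1 Introduction

Packing $n$ equal circles of largest radius in a square amounts to spreading $n$ points in the unit square as far apart as possible. Write $p=(p_1,\dots,p_n)$, where $p_i=(x_i,y_i)$, and let $\Delta_{ij}(p):=\|p_i-p_j\|^2$. The *circle packing problem* is
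$$
\gamma_n:=\max\big\{\gamma:\ \Delta_{ij}(p)\ge\gamma\ \ (1\le i<j\le n),\ \ p\in[0,1]^{2n}\big\}. \tag{CP}
$$
Its optimal value is of order $1/n$.

General-purpose solvers attack (CP) by spatial branch-and-bound, and they stall at about ten circles [14]. Khajavirad [14], proving conjectures of Anstreicher [2], computed the values of several linear and semidefinite relaxations of (CP), with and without symmetry-breaking constraints. None of these values tends to zero with $n$. These results concern the root node. They leave open whether stronger cuts, or a good branching rule, would close the gap quickly. Work on symmetry breaking and domain reduction has examined this question by experiment [4, 12, 16].

In this paper we answer it up to logarithmic factors in the exponent. Fix $\alpha>1$ and the degree of the relaxations. The smallest tree that proves $\gamma\le\alpha\gamma_n$ has the following size.

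| Symmetry breaking | Lower bound | Upper bound |
|---|---|---|
| None, or tighter variable bounds | $2^{\Omega(n/\log^{21}n)}$ | $2^{O(n\log n)}$ |
| Order constraints, with or without tighter bounds | $2^{\Omega(\sqrt n/\log^{12}n)}$ | $2^{O(\sqrt n\log n)}$ |
| Two-level order constraints | | $O(n)$ |

The lower bounds allow arbitrary branching hyperplanes and exact convex hulls of the lifted node domains. The upper bounds need only variable branching and interval arithmetic.

Lower bounds for branching on general disjunctions are known for certain integer programs [5, 7, 10]. Counting how many prunable sets are needed to cover the domain cannot work here. Indeed, the $\binom n2$ convex sets $\{\Delta_{ij}\le\gamma_n\}$ cover the cube, and each can be pruned at once. The proof must therefore use the tree structure.

The closest earlier work in this respect is that of Gläser and Pfetsch [10], who obtain $2^{\Omega(n^{1/6-\epsilon})}$ for clique-coloring programs in $n$ variables by interpolation. Also related are the cutting-plane lower bounds for the bit pigeonhole principle: $2^{\Omega(n^{1/8})}$ in general [13], and $2^{n^{1-o(1)}}$ for tree-like proofs [3]. Those results concern Boolean variables and other proof systems. We know of no published superpolynomial lower bound on the tree size for (CP).

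In Section 2 we define the trees and the relaxations. In Section 3 we treat variable branching and prove the upper bounds. In Section 4 we prove the main result, Theorem 1, which gives the lower bounds for arbitrary hyperplanes. Throughout, $n\ge2$, $[n]:=\{1,\dots,n\}$, and logarithms are to base 2.

## 2 Trees and relaxations

**Root domains.** We consider the four domains of [14]. Let $n_x=\lceil n/2\rceil$ and $n_y=\lceil n/4\rceil$.

- $\Omega_0$ is the cube $[0,1]^{2n}$.
- $\Omega_{\rm bnd}$ adds $x_i\le\frac12$ for $i\le n_x$, and $y_i\le\frac12$ for $i\le n_y$.
- $\Omega_{\rm ord}$ adds $x_1\le\dots\le x_n$ to $\Omega_0$.
- $\Omega_{\rm comb}$ adds $x_i\le x_{i+1}$, for $i\in[n-1]\setminus\{n_y\}$, to $\Omega_{\rm bnd}$.

The first two contain $[0,\frac12]^{2n}$. All four contain $(\{0\}\times[0,\frac12])^n$.

**Node relaxations.** Let $K\subseteq[0,1]^{2n}$ be convex and let $d\ge2$. Define $\beta_d(K)$ as the supremum of the numbers $\gamma$ for which some probability measure $\mu$ on $K$ satisfies
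$$
\int \psi\cdot\prod_{t=1}^{\ell}(\Delta_{i_tj_t}-\gamma)\,d\mu\ \ge\ 0 \tag{1}
$$
for all $\ell\ge1$, all pairs $i_t<j_t$, and all polynomials $\psi$ that are nonnegative on $K$ and have $\deg\psi+2\ell\le d$. We set $\beta_d(\emptyset)=-\infty$. Point masses show that $\beta_d(K)$ is a valid upper bound for (CP) restricted to $K$.

Consider a relaxation obtained by linearizing polynomial inequalities that hold on $K$, together with products of the form appearing in (1). The moments of $\mu$ are feasible for it, so its value is at least $\beta_d(K)$.

For $d=2$, the bound $\beta_2(K)$ uses the exact convex hull of $\{(p,pp^T):p\in K\}$. It is therefore at least as strong as every single-row, multi-row and semidefinite relaxation in [14], even with all facets of the Boolean quadric polytope added. For general $d$, it is at least as strong as the degree-$d$ reformulation-linearization and Lasserre relaxations.

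**Trees.** A *tree* is a finite rooted binary tree with a hyperplane of $\mathbb R^{2n}$ at each internal node. The two children receive opposite halfspaces bounded by this hyperplane, at least one of them closed. The coefficients are arbitrary reals. The tree uses *variable branching* if each hyperplane involves a single variable.

The *cell* of a node is the intersection of the halfspaces on the path to it. The *size* of a tree is its number of leaves. A tree *proves $\gamma\le g$ on $\Omega$ in degree $d$* if $\beta_d(\Omega\cap P)\le g$ for the cell $P$ of every leaf.

**Remark 1.** Suppose that a solver deduces a linear inequality in $p$ from its relaxation over $K$ and the cutoff $\gamma\ge g$. The part $K'$ that it removes has $\beta_d(K')\le g$, since the mean of a measure on $K'$ violates the inequality. The deduction is thus a branching step with one pruned child. Our lower bounds therefore also apply to the total number of leaves, such cuts, and bound changes. Inequalities valid on all of $K$ are free.

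The following lemma identifies nodes that cannot be pruned. Call an affine map $\Phi=(\Phi_1,\dots,\Phi_n):[0,1]^M\to(\mathbb R^2)^n$ *$\delta$-separating* if, for all $i\ne j$, the map $\Phi_i-\Phi_j$ either is a constant of norm at least $\delta$ or has a partial derivative of norm at least $\delta$.

**Lemma 1.** *If $K$ contains the image of a $\delta$-separating map, then $\beta_d(K)\ge\delta^2/(2048\,d^5)$.*

*Proof.* Let $\psi$ be a univariate polynomial of degree at most $d$ that is nonnegative on $[0,1]$, with maximum $Q$ there. The Markov brothers' inequality gives $|\psi'|\le2d^2Q$ on $[0,1]$, so $\int_0^1\psi\ge Q/(8d^2)$.

Let $\varphi:[0,1]\to\mathbb R^2$ be affine with $\|\varphi'\|\ge\delta$. The set where $\|\varphi\|<\delta/(32d^2)$ has length at most $1/(16d^2)$, so it carries at most half of $\int\psi$. Hence
$$
\int_0^1\|\varphi\|^2\psi\ge\theta\int_0^1\psi,\qquad \theta:=\frac{\delta^2}{2048\,d^4}.
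$$

Let $\mu$ be the image under $\Phi$ of the uniform measure. By Fubini's theorem, $\int\Delta_{ij}\psi\,d\mu\ge\theta\int\psi\,d\mu$ for every pair $i,j$ and every polynomial $\psi$ of degree at most $d$ that is nonnegative on $K$. Expand the product in (1) and apply this inequality repeatedly to each term containing $\gamma$. The integral in (1) is then at least
$$
\big(2-(1+\gamma/\theta)^\ell\big)\int\psi\prod_{t=1}^\ell\Delta_{i_tj_t}\,d\mu .
$$
For $\gamma=\theta/d$ this is nonnegative, because $\ell\le d/2$ and $\sqrt e<2$. ∎

## 3 Variable branching

**The basic lower bound.** For variable branching there is a short argument with explicit constants. It adapts the Prover–Delayer method of [19], as used for the binary pigeonhole principle (see [6]).

**Proposition 1.** *Suppose that a variable-branching tree of size $S$ proves $\gamma\le g$ on $\Omega$ in degree 2. Let $N=\lfloor\log S\rfloor+10$.*

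*(i) If $\Omega=\Omega_0$, then $g\ge\gamma_N$. If $\Omega=\Omega_{\rm bnd}$, then $g\ge\gamma_N/4$.*

*(ii) If $\Omega=\Omega_{\rm ord}$, then $g\ge(N-1)^{-2}$. If $\Omega=\Omega_{\rm comb}$, then $g\ge(N-1)^{-2}/4$.*

*Proof.* Let $g_0$ be the claimed bound. In each case there is a set $Z$ of $N$ sites in the plane, with pairwise squared distances at least $g_0$, such that $Z^n\subseteq\Omega$.

We walk down the tree, assigning some points to distinct sites. Let $F$ be the set of unused sites. We maintain that the current cell contains every configuration with the assigned points at their sites and all other points in $F$.

Suppose that the node branches on a coordinate of $p_i$. If one child contains all these configurations, we move to it. Otherwise $p_i$ is unassigned, and each child admits a site of $F$ for it. We move to a child with at most half of the leaves and assign $p_i$ to such a site.

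At most $\log S$ assignments occur, so $|F|\ge10$ at the leaf. Place the unassigned points independently and uniformly in $F$. A pair containing an assigned point always has $\Delta_{ij}\ge g_0$. An open disc of radius $\sqrt{g_0}$ contains at most five sites. So the mean squared distance from a site of $F$ to the centroid of $F$ is at least $g_0/2$, and two unassigned points have $\mathbb E\Delta_{ij}\ge g_0$. Thus $\beta_2\ge g_0$ at this leaf. ∎

**Two-level order constraints.** Fix a positive integer $w<n$, and let $q=\lfloor\sqrt{n/(w+1)}\rfloor$ and $b=qw+1$. Then $qb\le n$. With $x_0:=0$, let $\Omega_{\rm two}$ be the subset of the cube on which, for every $\ell\in[q]$,
$$
\begin{aligned}
x_{(\ell-1)b}\le x_i\le x_{\ell b}&\qquad\text{for }(\ell-1)b<i<\ell b,\\
y_i\le y_{i+1}&\qquad\text{for }(\ell-1)b<i<\ell b-1.
\end{aligned}\tag{2}
$$
Every configuration satisfies (2) after relabeling. First sort the points by $x$. Then sort by $y$ the points whose indices lie strictly between consecutive multiples of $b$.

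This is essentially the sort-tile ordering used for spatial indexing [15]. A different mixture of $x$- and $y$-orderings was tested for (CP) in [4].

The *interval bound* of a domain is $\min_{i<j}\max\Delta_{ij}$, where the maximum is taken over the bounding box of the domain. It is never smaller than $\beta_2$. The next proposition needs only this weak bound.

**Proposition 2.** *Fix $\alpha>1$. For all large $n$ there is a variable-branching tree whose nonempty leaves have interval bound at most $\alpha\gamma_n$, and whose size is*

*(i) $2^{O(n\log n)}$ on $\Omega_0$ and $\Omega_{\rm bnd}$;*

*(ii) $2^{O(\sqrt n\log n)}$ on $\Omega_{\rm ord}$ and $\Omega_{\rm comb}$;*

*(iii) $O(n)$ on $\Omega_{\rm two}$, for a suitable constant $w=w(\alpha)$.*

*Proof.* Averaging over translates of the hexagonal lattice gives $\gamma_n\ge2/(\sqrt3\,n)>1/n$. Choose $\epsilon>0$ with $(1+2\epsilon)^2\le\alpha$, and let $\rho=(1+\epsilon)\sqrt{\gamma_n}$.

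Oler's inequality [18] states that a compact convex planar set of area $A$ and perimeter $P$ contains at most $2A/(\sqrt3\rho^2)+P/(2\rho)+1$ points with pairwise distances at least $\rho$. For a rectangle with sides $a_1,a_2$, this number is at most
$$
\frac{a_1a_2\,n}{(1+\epsilon)^2}+(a_1+a_2)\sqrt n+1. \tag{3}
$$

Suppose that a node confines $v$ specified points to such a rectangle, and that the rectangle cannot hold $v$ points with pairwise distances at least $\rho$. We *finish* the node by splitting the ranges of these $2v$ variables into intervals of length at most $\eta=\epsilon/(3\sqrt n)$. This creates $(\lceil a_1/\eta\rceil\lceil a_2/\eta\rceil)^v$ leaves. On the bounding box of each nonempty leaf, some fixed pair has distance at most $\rho+2\sqrt2\eta\le(1+2\epsilon)\sqrt{\gamma_n}$, as required.

**Part (i).** Since $\rho^2>\gamma_n$, we can finish the root with $v=n$.

**Part (ii).** Let $t$ be a large constant, and divide the square into $q'=\lfloor\sqrt n/t\rfloor$ equal vertical strips. The $x$ variables form at most two sorted lists. Go through each list in order and branch on the strip of each point. Offer only the strip of its predecessor and the strips to the right of it.

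An outcome is determined by the number of points from each list in each strip, so there are at most $(n+1)^{2q'}$ outcomes. In each outcome, some strip contains $v=\lceil n/q'\rceil=O(\sqrt n)$ specified points. Since $n/q'\ge t\sqrt n$, this number exceeds (3) when $t$ is large. Finishing each outcome gives the bound.

**Part (iii).** Branch successively on $x_{\ell b}\le\ell/q$ for $\ell=1,\dots,q-1$. Stop at the first inequality that holds, and take $\ell=q$ if none does. By (2), the $qw$ points with $(\ell-1)b<i<\ell b$ lie in a strip of width $1/q$.

Branch in the same way on $y_{(\ell-1)b+jw}\le j/q$ for $j=1,\dots,q-1$. Each of the resulting $q^2\le n$ nodes confines $w$ specified points to a square of side $1/q$. As $n\to\infty$, the bound (3) for this square tends to
$$
\frac{w+1}{(1+\epsilon)^2}+2\sqrt{w+1}+1,
$$
which is less than $w$ for a large constant $w$. Since $1/(q\eta)=O(1)$, each node is finished with $O(1)$ leaves. ∎

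## 4 Hyperplane branching

The proof of Proposition 1 relies on each branching step affecting only one point. A general hyperplane can involve all points, and an exponentially long sequence of hyperplanes can peel the domain away in thin caps.

To handle this, we write a configuration as a sum of polylogarithmically many grid configurations, each ranging over a large set. A point that is fixed in all summands is kept away from the other fixed points. Every other point remains free in many summands. Lemma 4 is the central step: it enlarges these sets without leaving a given halfspace and without creating a collision.

Several ingredients come from communication complexity. Lemma 2 builds on the density-restoring partition of [11] and on the deletion of exceptional inputs in [9]. The use of spread families in such arguments follows [17]. As in [10], we exploit the fact that one child of each node has at most half of its leaves.

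**Pieces.** Fix $S\ge2$ and $\nu\in\{1,2\}$, and set
$$
L=\lceil\log 8n\rceil,\qquad h=64L^2,\qquad k=512L^3,\qquad r=22\log S .
$$
Let $m$ be the least positive integer such that $N:=m^\nu$ satisfies
$$
N\ge C_1\,k^{2\nu}L^3\,r, \tag{4}
$$
where $C_1$ is a large absolute constant. Let $\Sigma=\{0,\dots,m-1\}^2$ if $\nu=2$, and $\Sigma=\{0\}\times\{0,\dots,m-1\}$ if $\nu=1$. Thus $|\Sigma|=N$.

A *piece* is a pair $(A,I)$, where $I\subseteq[n]$ and $A\subseteq\Sigma^n$ is a nonempty set whose members all agree on $I$. The indices outside $I$ are *free*. The *cost* of the piece is
$$
c(A,I):=\log\frac{N^{\,n-|I|}}{|A|}+|I|\ \ge\ |I| .
$$
The piece is *spread* if a uniformly random $u\in A$ satisfies $\Pr[u_J=z]\le(4/N)^{|J|}$ for all $J\subseteq[n]\setminus I$ and $z\in\Sigma^J$.

**Lemma 2.** *Let $(A,I)$ be a piece, $f$ a linear function, and $0<\epsilon<1$. There is a set $A'\subseteq A$ with $|A'|\ge(1-\epsilon)|A|$ and the following property. For each $u\in A'$ and each finite, possibly empty, sequence $\sigma$ of indices from $[n]$, there is a spread piece $(D(u,\sigma),J(u,\sigma))$ such that:*

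*(a) $D(u,\sigma)\subseteq A$, and each member $v$ agrees with $u$ on $J(u,\sigma)$ and has $f(v)\ge f(u)$;*

*(b) $I\subseteq J(u,\emptyset)$, and $J(u,\sigma)\cup\{i\}\subseteq J(u,\sigma i)$ for every $i$;*

*(c) the piece has cost at most $c(A,I)+6+2\log(1/\epsilon)+2L|\sigma|$.*

*Proof.* We first describe how to *split* a piece $(X,I_0)$, either at an index $i$ or at no index. Let $I_1=I_0\cup\{i\}$ in the first case, and $I_1=I_0$ in the second. Start with $Z=X$, and repeat the following steps until $Z$ is empty.

1. Choose $J\supseteq I_1$ and $z\in\Sigma^J$ to maximize $|Z_{J,z}|(N/2)^{|J|}$, where $Z_{J,z}=\{u\in Z:u_J=z\}$.
2. Sort $Z_{J,z}$ by $f$. Let $Y$ consist of the lowest $\lceil|Z_{J,z}|/2\rceil$ elements, and let $Y^*$ consist of the same number of highest elements.
3. Output the *class* $(Y,J)$ with its *witness* $(Y^*,J)$, and remove $Y$ from $Z$.

A class and its witness have equal cost, and $\min_{Y^*}f\ge\max_Yf$. By maximality, prescribing $s\ge1$ further coordinates retains at most a fraction $(2/N)^s$ of $Z_{J,z}$. It therefore retains at most a fraction $(4/N)^s$ of $Y^*$, so the witness is spread.

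Comparing the maximizer with the most frequent pattern on $I_1$ gives $|Y|(N/2)^{|J|}\ge\frac14|Z|(N/2)^{|I_0|}$. Equivalently,
$$
2^{\,c(Y,J)-c(X,I_0)}\le 4|X|/|Z| .
$$
List the elements of $X$ in the order of their removal. The $t$-th element from the end is removed in a round with $|Z|\ge t$. Hence the class $(Y,J)$ of a uniformly random element of $X$ satisfies
$$
\mathbb E\,2^{(c(Y,J)-c(X,I_0))/2}\le\frac{2}{|X|}\sum_{t=1}^{|X|}\sqrt{|X|/t}\le4. \tag{5}
$$

Let $\mathcal P_\emptyset$ be the partition obtained by splitting $(A,I)$ at no index. Let $\mathcal P_{\sigma i}$ be obtained by splitting every class of $\mathcal P_\sigma$ at $i$. Define $(D(u,\sigma),J(u,\sigma))$ as the witness of the class of $u$ in $\mathcal P_\sigma$. Properties (a) and (b) follow.

Write $c_\sigma(u)$ for the cost of this witness. Iterating (5) gives $\mathbb E_{u\in A}\,2^{(c_\sigma(u)-c(A,I))/2}\le4^{|\sigma|+1}$. By Markov's inequality,
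$$
\Pr_{u\in A}\Big[2^{(c_\sigma(u)-c(A,I))/2}>8(8n)^{|\sigma|}/\epsilon\Big]\le\epsilon\,2^{-|\sigma|-1}n^{-|\sigma|}.
$$
The right-hand sides sum to $\epsilon$ over all $\sigma$. Let $A'$ be the set on which none of these events occurs. Then (c) holds. ∎

**Avoiding collisions.** We use the following form of the spread lemma. It is due to Frankston, Kahn, Narayanan and Park [8, Theorem 1.1], building on [1].

> There is an absolute constant $C_0\ge1$ with the following property. Let $T$ be a random subset of a finite set $\Gamma$, always of size at most $n$, with $\Pr[F\subseteq T]\le q^{|F|}$ for all $F\subseteq\Gamma$. Include each element of $\Gamma$ in a set $W$ independently, with a common probability at least $C_0\,q\log n$. Then, with probability at least $3/4$, $W$ contains a set in the support of $T$.

The theorem in [8] gives probability $1/2$, and taking the union of two independent samples gives $3/4$.

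**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $V\subseteq[n]$ and $Z\subset\mathbb R^2$ each have at most $r$ elements, let $G\subset\mathbb R^2$ be finite, and let $o\in(\mathbb R^2)^V$. Let $\xi,\xi'$ be random vectors in $G^V$, each of which takes any prescribed values on any $J\subseteq V$ with probability at most $q^{|J|}$. Suppose that $r|G|^2(qL)^3\le c_0$. Then there are $v$ and $v'$ in the supports of $\xi$ and $\xi'$ such that the points $o_i+v_i+v'_i$, $i\in V$, are distinct and lie outside $Z$.*

*Proof.* We may assume that $V\neq\emptyset$, so $q|G|\ge1$. Put $\lambda=4C_0qL$. If $c_0$ is small enough, then
$$
\lambda\le r\lambda\le r|G|^2\lambda^3\le1/24 .
$$
Let $\Gamma=V\times G$. A pair $(W,W')$ of subsets of $\Gamma$ has a *conflict* in either of two cases:

- there are $(i,s)\in W$ and $(i,s')\in W'$ with $o_i+s+s'\in Z$;
- there are $(i,s),(j,t)\in W$ and $(i,s'),(j,t')\in W'$ with $i\ne j$ and $o_i+s+s'=o_j+t+t'$.

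Draw a conflict-free pair with probability proportional to $\lambda^{|W|+|W'|}$. Reveal, one element at a time, which elements of $\Gamma$ belong to $W$. Conditional on any history, any $\ell$ specified unrevealed elements of the two copies of $\Gamma$ are all present with probability at most $\lambda^\ell$. This holds because deleting them is an injection that preserves the history and creates no conflict.

Suppose that $b\le10\lambda|\Gamma|$ elements of $W$ have been found so far. Call the next element $e=(i,s)$ *blocked* if $(W\cup\{e\},W')$ has a conflict. In a conflict of the first kind there are at most $r$ choices of $s'$. In one of the second kind, $(j,t)$ and $s'$ determine $t'$. The conditional probability that $e$ is blocked is therefore at most
$$
r\lambda+(b+\lambda|\Gamma|)\,|G|\lambda^2\le12\,r|G|^2\lambda^3\le\tfrac12 .
$$
Given the status of all other elements, an unblocked $e$ is present with probability $\lambda/(1+\lambda)$. Thus, given the history, $e\in W$ with probability at least $\lambda/4$.

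We can therefore couple $W$ with a sample that includes elements independently with probability $\lambda/4$, so that $W$ contains the sample unless $|W|>10\lambda|\Gamma|$. That exception has probability at most $1/10$, since $\mathbb E|W|\le\lambda|\Gamma|$.

By the spread lemma, with probability at least $3/4-1/10>1/2$, the set $W$ contains $\{(i,v_i):i\in V\}$ for some $v$ in the support of $\xi$. The same holds for $W'$ and $\xi'$. Some conflict-free pair satisfies both conditions, and it yields $v$ and $v'$. ∎

**States.** A *frame* $\mathcal A$ consists of $k$ spread pieces $(A_a,I_a)$, $a\in[k]$, such that every index outside $I(\mathcal A):=\bigcap_aI_a$ is free in at least $h$ of the pieces. Its cost is
$$
c(\mathcal A):=\sum_{a=1}^kc(A_a,I_a)-\frac k2|I(\mathcal A)|\ \ge\ \frac k2|I(\mathcal A)|. \tag{6}
$$
For $i\in I(\mathcal A)$, the *position* $\sum_au^a_i$ is the same for all choices of $u^a\in A_a$. A frame is a *state* if these positions are distinct.

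A *team* for a state $\mathcal B$ is a disjoint union $R=R_1\cup R_2\subseteq[k]$ with $|R|\le h$, such that every index outside $I(\mathcal B)$ is free in a piece from $R_1$ and in a piece from $R_2$. For any numbers $g_1,\dots,g_k\ge0$, there is a team with
$$
\sum_{a\in R}g_a\le\frac14\sum_{a=1}^kg_a . \tag{7}
$$
To see this, let $\tau=1/(64L)$, and independently assign each $a$ to $R_1$, to $R_2$, or to neither, with probabilities $\tau,\tau,1-2\tau$. The condition on free indices fails with probability at most $2ne^{-\tau h}\le1/4$. By Markov's inequality, $|R|>h$ has probability at most $2\tau k/h=1/4$, and (7) fails with probability at most $8\tau\le1/8$. These probabilities sum to less than one.

**Lemma 4.** *Let $\mathcal A$ be a state, $f$ a linear function, and $0<\epsilon<1$. Suppose that*
$$
c^*:=c(\mathcal A)+k\big(7+2\log(1/\epsilon)\big)\le kr/2 .
$$
*For each $a$, let $C_a\subseteq A_a$ have $|C_a|\ge|A_a|/2$, and let $C'_a$ be the set given by Lemma 2 for $(C_a,I_a)$, $f$ and $\epsilon$.*

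*Let $\mathcal B$ be a state with sets $B_a$ and cost at most $kr/2$, and let $R$ be a team for it. Let $X_a\subseteq B_a\cap C'_a$ be nonempty for all $a$, with $|X_a|\ge|B_a|/2$ for $a\in R$.*

*Then there is a state $\mathcal D$ of cost at most $c^*$ whose sets satisfy $D_a\subseteq C_a$ and $\min_{D_a}f\ge\min_{X_a}f$ for all $a$.*

*Proof.* We choose points $u^a\in X_a$ and sequences $\sigma_a$, and let $(D_a,J_a)$ be the corresponding piece from Lemma 2. The last two conclusions then follow from (a).

*Outside the team.* For $a\notin R$, choose $u^a\in X_a$ arbitrarily and start with $\sigma_a$ empty. As long as some index $i$ is free in at least one but fewer than $h$ of these pieces, append $i$ to the sequence of each piece in which it is free. By (b), each index is treated at most once.

At the end, let $U=\bigcap_{a\notin R}J_a$. Then $I(\mathcal A)\subseteq U$, all treated indices lie in $U\setminus I(\mathcal A)$, and each index outside $U$ is free in at least $h$ pieces.

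*The cost.* For $a\in R$, let $\sigma_a$ list the elements of $U\setminus I(\mathcal A)$. For every choice of the points $u^a\in X_a$, $a\in R$, we obtain a frame $\mathcal D$ with $I(\mathcal D)=U$. The sequences have total length at most $2h|U\setminus I(\mathcal A)|$, and $c(C_a,I_a)\le c(A_a,I_a)+1$. By (c),
$$
c(\mathcal D)\le c^*+\Big(4Lh-\frac k2\Big)|U\setminus I(\mathcal A)|=c^* .
$$
In particular $|U|\le r$, by (6). Likewise $|I(\mathcal B)|\le r$.

*Inside the team.* It remains to choose $u^a$, $a\in R$, so that the positions $\sum_au_i^a$, $i\in U$, are distinct. For $i\in I(\mathcal B)$ these sums equal the positions in $\mathcal B$, which are distinct. Let $Z$ be the set of positions of $\mathcal B$, let $V=U\setminus I(\mathcal B)$, and let $o=\sum_{a\notin R}u^a_V$.

Draw $u^a\in X_a$ uniformly and independently for $a\in R$, and put
$$
\xi=\sum_{a\in R_1}u^a_V,\qquad \xi'=\sum_{a\in R_2}u^a_V .
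$$
Their entries lie in a grid $G$ with $k^\nu N$ points.

We claim that $\xi$ takes prescribed values on $J\subseteq V$ with probability at most $(8/N)^{|J|}$. Assign each $i\in J$ to the least $a\in R_1$ such that $i$ is free in the $a$-th piece of $\mathcal B$. This partitions $J$ into sets $J^a$. On $J^a$, the summands with smaller labels are constant. Reveal the summands in decreasing order of $a$. Given those with larger labels, the requirement on $J^a$ prescribes $u^a_{J^a}$. This has probability at most $(8/N)^{|J^a|}$, because $X_a$ is at least half of a spread piece. Multiplying proves the claim, and the same argument applies to $\xi'$.

By (4), Lemma 3 applies with $q=8/N$. It gives a choice for which the positions on $V$ are distinct and avoid $Z$. For this choice, $\mathcal D$ is a state. ∎

**Reaching a leaf.** For a state $\mathcal B$, let $\bar u^a$ be the mean of $B_a$, and define the Minkowski sum
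$$
\operatorname{core}(\mathcal B):=\sum_{a=1}^k\tfrac12\big(\bar u^a+\operatorname{conv}B_a\big)\ \subseteq\ \operatorname{conv}(B_1+\dots+B_k).
$$

**Lemma 5.** *Let $T$ be a tree of size $s\le S$, and let $\mathcal A$ be a state of cost at most $11k\log(S/s)$. Then there is a state $\mathcal B$ of cost at most $kr/2$, with $B_a\subseteq A_a$ for all $a$, whose core lies in the cell of a leaf of $T$.*

*Proof.* We use induction on $s$. Since $11k\log S=kr/2$, we can take $\mathcal B=\mathcal A$ when $s=1$.

Let $s\ge2$. Follow a path from the root to a leaf, always moving to a child with at least half of the leaves. Let $T_1,\dots,T_{t-1}$ be the subtrees that branch off this path, in order. The subtree $T_j$ is entered through a halfspace $H_j$ of the form $\{f_j\ge b_j\}$ or $\{f_j>b_j\}$, with $f_j$ linear. Let $T_t$ be the final leaf, with $f_t=0$ and $H_t=\mathbb R^{2n}$. The sizes $s_j$ of the trees $T_j$ satisfy $s_j\le s/2$ and $\sum_js_j=s$.

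Put $\epsilon_j=s_j/(2s)$ and $A_a^0=A_a$. Obtain $A_a^j$ from $(A_a^{j-1},I_a)$ by applying Lemma 2 with $f_j$ and $\epsilon_j$. Since $\sum_j\epsilon_j=1/2$, we have $|A_a^j|\ge|A_a|/2$ for all $j$.

Call $j$ *reachable* if there is a state $\mathcal D$ with
$$
D_a\subseteq A_a^{j-1}\ \ (a\in[k]),\qquad D_1+\dots+D_k\subseteq H_j,\qquad c(\mathcal D)\le11k\log(S/s_j).
$$
By *Lemma 4 at $j$* we mean that lemma with $f=f_j$, $\epsilon=\epsilon_j$, $C_a=A_a^{j-1}$ and $C'_a=A_a^j$. Since $\log(s/s_j)\ge1$, its cost bound satisfies
$$
c^*=c(\mathcal A)+k\big(9+2\log(s/s_j)\big)\le11k\log(S/s_j)\le kr/2 .
$$
Lemma 4 at $t$, with $\mathcal B=\mathcal A$, any team, and $X_a=A_a^t$, shows that $t$ is reachable.

Let $j$ be the least reachable index, and let $\mathcal D$ be a state that shows this. The induction hypothesis for $T_j$ and $\mathcal D$ gives a state $\mathcal B$ of cost at most $kr/2$, with $B_a\subseteq D_a$, whose core lies in a leaf cell of $T_j$. The core also lies in $H_j$. It remains to show that it misses $H_\ell$ for every $\ell<j$.

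Suppose that it meets such an $H_\ell$. Let $B_a^+$ consist of the $\lceil|B_a|/2\rceil$ elements of $B_a$ with the largest values of $f_\ell$. Put
$$
M_a=\max_{B_a}f_\ell,\qquad g_a=M_a-\min_{B_a^+}f_\ell .
$$
At least half of $B_a$ has $f_\ell\le M_a-g_a$, so $f_\ell(\bar u^a)\le M_a-g_a/2$. Therefore
$$
\max_{\operatorname{core}(\mathcal B)}f_\ell\le\sum_a\big(M_a-g_a/4\big).
$$

Choose a team $R$ for $\mathcal B$ that satisfies (7). For $a\in R$, let $X_a=B_a^+$. For $a\notin R$, let $X_a$ consist of one maximizer of $f_\ell$ on $B_a$. Then
$$
\sum_a\min_{X_a}f_\ell=\sum_aM_a-\sum_{a\in R}g_a\ \ge\max_{\operatorname{core}(\mathcal B)}f_\ell .
$$
Moreover, $X_a\subseteq B_a\subseteq A_a^{j-1}\subseteq A_a^\ell$. Since the core meets $H_\ell$, Lemma 4 at $\ell$ shows that $\ell$ is reachable. This contradicts the choice of $j$. ∎

**Lemma 6.** *The core of every state $\mathcal B$ contains the image of a $1$-separating map.*

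*Proof.* For $a\in[k]$ and $t\in[2L]$, draw $u^{at},v^{at}\in B_a$ uniformly and independently. The map
$$
\Phi(\zeta)=\sum_{a=1}^k\Big(\frac{\bar u^a}2+\frac1{4L}\sum_{t=1}^{2L}\big(\zeta_{at}u^{at}+(1-\zeta_{at})v^{at}\big)\Big),\qquad \zeta\in[0,1]^{2Lk},
$$
takes values in the core. For distinct $i,j\in I(\mathcal B)$, the difference $\Phi_i-\Phi_j$ is a constant nonzero integer vector.

For any other pair, one of $i,j$ is free in some piece $a$. Since this piece is spread, $u_i-u_j$ takes each value with probability at most $16/N$ when $u$ is uniform in $B_a$. The derivative of $\Phi_i-\Phi_j$ with respect to $\zeta_{at}$ is
$$
\frac{(u^{at}_i-u^{at}_j)-(v^{at}_i-v^{at}_j)}{4L}.
$$
Its norm is less than 1 with probability at most $(8L)^2\cdot16/N\le1/2$, by (4). This happens for all $2L$ values of $t$ with probability at most $2^{-2L}<n^{-2}$. A union bound over the pairs completes the proof. ∎

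We can now bound the value that any tree of a given size can prove.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that a tree of size $S\ge2$, with arbitrary branching hyperplanes, proves $\gamma\le g$ on $\Omega$ in degree $d$.*

*(i) If $\Omega$ is $\Omega_0$ or $\Omega_{\rm bnd}$, then*
$$
g\ \ge\ \frac{c}{d^5\,(\log n)^{21}\,\log S}.
$$

*(ii) If $\Omega$ is $\Omega_{\rm ord}$ or $\Omega_{\rm comb}$, then*
$$
g\ \ge\ \frac{c}{d^5\,(\log n)^{24}\,(\log S)^2}.
$$

*Proof.* Take $\nu=2$ in Part (i) and $\nu=1$ in Part (ii). Let $\delta=1/(2km)$. Then $\delta\cdot\operatorname{core}(\mathcal B)\subseteq\Omega$ for every state $\mathcal B$.

The state consisting of $k$ copies of $(\Sigma^n,\emptyset)$ has cost zero. Apply Lemma 5 to this state and to the given tree dilated by $1/\delta$. Then apply Lemma 6 and scale back. We obtain a leaf cell $P$ such that $\Omega\cap P$ contains the image of a $\delta$-separating map. By Lemma 1,
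$$
g\ge\beta_d(\Omega\cap P)\ge\frac{\delta^2}{2048\,d^5}.
$$
By the choice of $m$, we have $m=O\big(k^2(L^3r)^{1/\nu}\big)$. Hence
$$
\delta^{-2}=4k^2m^2=O\big(L^{18+6/\nu}(\log S)^{2/\nu}\big),
$$
which proves both parts. ∎

## 5 Key takeaways

Setting $g=\alpha\gamma_n=O(1/n)$ in Theorem 1 and combining it with Proposition 2 gives the table in Section 1. On the four standard domains, ideal relaxations of fixed or polylogarithmic degree, together with the best possible hyperplanes, improve on interval bounds and variable branching by at most a polylogarithmic factor in the exponent.

The gap of order $n$ found at the root in [14] also persists. With a quasi-polynomial number of nodes and polylogarithmic degree, Theorem 1 shows that the proved bound still exceeds $\gamma_n$ by a factor of $n/\mathrm{polylog}\,n$.

The choice of symmetry-breaking constraints, on the other hand, changes the complexity. Sorting one coordinate lowers the exponent from about $n$ to about $\sqrt n$. Sorting at two levels gives trees of linear size for every fixed tolerance.

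These conclusions have limits. The logarithmic factors in Theorem 1 and the constant in Proposition 2(iii) are large, so only Proposition 1 is informative for moderate $n$. The upper bounds concern a fixed relative tolerance, not exact optimality. The lower bounds do not cover nonlinear branching, non-polynomial liftings, or geometric inequalities such as Oler's that are supplied to the solver from outside.

## References

[1] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194, 2021.

[2] K. M. Anstreicher. Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. *J. Global Optim.* 43, 2009.

[3] P. Beame, M. Whitmeyer. Multiparty communication complexity of collision-finding. arXiv:2411.07400.

[4] A. Costa, P. Hansen, L. Liberti. On the impact of symmetry-breaking constraints on spatial branch-and-bound for circle packing in a square. *Discrete Appl. Math.* 161, 2013.

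[5] D. Dadush, S. Tiwari. On the complexity of branching proofs. *CCC*, 2020.

[6] S. Dantchev, N. Galesi, B. Martin. Resolution and the binary encoding of combinatorial principles. *CCC*, 2019.

[7] S. S. Dey, Y. Dubey, M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807.

[8] K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194, 2021.

[9] A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *STOC*, 2018.

[10] M. Gläser, M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.

[11] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[12] C. Hojny, L. Liberti. A computational comparison of handling distance constraints in MINLP. arXiv:2605.02305.

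[13] P. Hrubeš, P. Pudlák. Random formulas, monotone circuits, and interpolation. *FOCS*, 2017.

[14] A. Khajavirad. The circle packing problem: a theoretical comparison of various convexification techniques. arXiv:2404.03091.

[15] S. T. Leutenegger, M. A. Lopez, J. Edgington. STR: a simple and efficient algorithm for R-tree packing. *ICDE*, 1997.

[16] M. Locatelli, U. Raber. Packing equal circles in a square: a deterministic global optimization approach. *Discrete Appl. Math.* 122, 2002.

[17] S. Lovett, R. Meka, I. Mertz, T. Pitassi, J. Zhang. Lifting with sunflowers. *ITCS*, 2022.

[18] N. Oler. An inequality in the geometry of numbers. *Acta Math.* 105, 1961.

[19] P. Pudlák, R. Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. *SODA*, 2000.
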